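# Log-concave integration: Lower bounds and the optimality of underdamped MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many gradient queries are needed to integrate against a smooth, strongly log-concave density on $\mathbb R^d$ with condition number $\kappa$. Let $K=\min\{\sqrt\kappa,d\}$. Every randomized algorithm needs $\tilde\Omega(K/\varepsilon^2)$ queries to estimate the mean of one coordinate to accuracy $\varepsilon$, and $\tilde\Omega(Kd/\varepsilon^2)$ queries for the mean vector or the normalizing constant. Thus the cost of conditioning multiplies the Monte Carlo cost, even for methods that never draw a sample.

For $G$-Lipschitz convex perturbations of the standard Gaussian potential, we obtain a matching upper bound. A new underdamped sampler uses $\tilde O(G)$ subgradients in any dimension, and the complexity of estimating a coordinate mean is $\tilde\Theta(G/\varepsilon^2)$. The lower-bound construction also shows that the volume of a convex body requires $\tilde\Omega(d^2/\varepsilon^2)$ separation queries, and its centroid requires $\tilde\Omega(d^3/\varepsilon^2)$ membership queries.

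## 1 Introduction

This paper concerns the computation of

$$
\mathbb E_{p^*}[\varphi]=\frac1Z\int\varphi(x)e^{-f(x)}dx,\qquad Z=\int e^{-f(x)}dx, \tag{1}
$$

from evaluations of a convex function $f$ and its gradient. Markov chain Monte Carlo (MCMC) computes these integrals at a cost that is a product of two factors: the number of effective samples and the number of queries per effective sample. Cheng, Chatterji, Bartlett and Jordan [1] showed that underdamped Langevin dynamics improves the bounds on the second factor. They closed by asking about the dependence on $\kappa$, about other second-order dynamics, and about lower bounds that would show how far MCMC is from optimal.

Lower bounds for sampling answer only part of the last question, because an algorithm for (1) need not sample. It can learn a preconditioner, fit control variates, reweight a cheap approximation, or combine many coarse simulations with a few accurate ones. One might hope to pay for conditioning once, and then pay a constant for each effective sample. We prove that this is impossible in the worst case.

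### 1.1 Related Work

Chatterji, Bartlett and Long [2] proved sampling lower bounds for noisy gradients. For exact gradients, Chewi et al. [3] showed that one Gaussian sample costs $\Omega(\min\{\sqrt\kappa,d\})$ queries. A Gaussian is determined by $d+1$ queries, so Gaussian examples give no larger bound for any task. Recent bounds for non-Gaussian targets [4, 5] also concern a single sample.

For normalizing constants, Ge, Lee and Lu [6] proved the lower bound $d^{1-o(1)}/\varepsilon^{2-o(1)}$ at constant condition number. For volume, Rademacher and Vempala [7] proved an $\Omega(d^2/\log d)$ bound for membership queries at constant accuracy. We know of no earlier lower bound for (1) that multiplies $\varepsilon^{-2}$ by a power of $\kappa$.

Our instances are softened versions of Nazarov's random polytope [8]. Related random bodies were used for lower bounds in [9, 10]. Hiding linear functions behind their maximum is an idea of Nemirovski and Yudin [11].

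For upper bounds, the samplers of [12, 13] use $\tilde O(\sqrt\kappa\,d^{1/4})$ queries from a warm start. For Lipschitz perturbations of a Gaussian, the best dimension-free cold-start bound we know is $\tilde O(G^2)$ [14, 15, 16]. Our sampler borrows the conditional reflection of [12, 13], the use of velocity jumps [17], and the rejection sampler of [16]. Its analysis discretizes the Wasserstein acceleration inequality of Lu [18], with the triangular integration times of Mitra et al. [19]. Bou-Rabee [20] discretized Lu's argument using a different bridge inequality.

### 1.2 Contributions

Theorem 1 shows that a coordinate mean, the mean vector and the normalizing constant each cost at least $K$ times the usual Monte Carlo sample count, up to logarithms. Theorem 2 and Corollary 3 show that underdamped MCMC attains the optimal rate for Lipschitz perturbations of a Gaussian. Theorem 4 gives the bounds for convex bodies.

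### 1.3 Organization of the Paper

Section 2 gives the construction and the results. Section 3 computes the integrals of the hard instances, and Section 4 bounds the information in a query. Section 5 proves Theorem 1. The appendices treat convex bodies, analyze the sampler, and collect standard tools.

### 1.4 Notation and Definitions

We write $\gamma$ for the standard Gaussian measure and $\bar\Phi$ for the standard normal tail. The letters $c,C$ denote positive absolute constants. A tilde hides logarithmic factors.

#### 1.4.1 Assumptions on $f$

We consider two classes.

- **(A1)** $f$ is $m$-strongly convex and $\nabla f$ is $L$-Lipschitz. We set $\kappa=L/m$.
- **(A2)** $f(x)=\frac m2|x|^2+g(x)$, where $g$ is convex and $G$-Lipschitz.

#### 1.4.2 Queries and Tasks

A query at $x$ returns $f(x)$ and a subgradient. Algorithms may be adaptive and randomized, and computation is free. An algorithm solves a task if it succeeds with probability at least $2/3$ on every $f$ in the class. With $p^*=e^{-f}/Z$ and $\varepsilon\in(0,1/2]$, the tasks are as follows.

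- **(T1)** Estimate $\mathbb E_{p^*}[x_1]$ within $\varepsilon/\sqrt m$.
- **(T2)** Estimate $\mathbb E_{p^*}[x]$ within $\varepsilon/\sqrt m$ in Euclidean norm.
- **(T3)** Estimate $\log Z$ within $\varepsilon$.

By rescaling, all proofs take $m=1$.

Put $\ell=C_0\log(d/\varepsilon)$, where the constant $C_0$ is chosen large after all other constants. A quantity is *negligible* if it is at most $e^{-c\ell}$. Multiplying by a fixed power of $d/\varepsilon$ preserves this property.

## 2 Results

### 2.1 Construction

Assume $d,\kappa\ge\ell^7$. Let $B$ be a large absolute constant, fixed in Lemma 6, and set

$$
\tau=\sqrt\ell,\quad k=\frac d{\ell^3},\quad N=\frac k{\bar\Phi(\tau)},\quad \Theta=B\ell,\quad \beta=\min\Big\{\frac\kappa{\ell^4},d^2\Big\},\quad w=\beta^{-1/2}.
$$

Then $e^{\ell/2}\le N\le e^{0.6\ell}$ and $1/d\le w\le\ell^{-3/2}$.

For $\rho\in[1,B]$ and $|\theta|\le\Theta$, draw a Poisson process of points $a\in\mathbb R^d$ with intensity

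$$
\lambda=\lambda_{\rho,\theta}=\rho N\cdot\mathcal N(\theta,I).
$$

Each point defines a height $h_a(x)=\langle a,x\rangle/\sqrt d$ and a constraint $h_a(x)\le\tau$. Our potential is $f=\frac12|x|^2+g$, where

$$
g(x)=\max\Big\{\sum_a p_a(h_a(x)-\tau)-\frac1{2\beta}\sum_ap_a^2\ :\ p\ge0,\ \sum_ap_a\le d\Big\}. \tag{2}
$$

The maximizer is $p_a=\beta(h_a(x)-u(x))_+$, where

$$
u(x)=\min\Big\{u\ge\tau:\ \beta\sum_a(h_a(x)-u)_+\le d\Big\}. \tag{3}
$$

The function $g$ is convex and nonnegative, vanishes near the origin, and has gradient $\sum_ap_aa/\sqrt d$. Its value at $x$ depends only on the points with $h_a(x)>\tau$, and cannot decrease when points are added.

A Gaussian vector violates about $k$ constraints, so the integrals are very sensitive to $\rho$ and $\theta$. The budget $\sum_a p_a\le d$ ensures that a query uncovers only about $d/K$ new constraints.

### 2.2 Main Result

**Theorem 1.** *Let $d,\kappa\ge\ell^7$ and $K=\min\{\sqrt\kappa,d\}$. On the class (A1), the number of queries $Q$ of any algorithm satisfies*

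$$
Q\ge\frac{cK}{\varepsilon^2\ell^{10}}\ \text{ for (T1)},\qquad
Q\ge\frac{cKd}{\varepsilon^2\ell^{10}}\ \text{ for (T2) and for (T3)}.
$$

*This holds even when $\min f=f(0)=0$ is known.*

**Remark.** Monte Carlo solves the three tasks with $O(\varepsilon^{-2})$, $O(d\varepsilon^{-2})$ and $\tilde O(d\varepsilon^{-2})$ samples respectively, the last by annealing [6]. For $\kappa\le d^2$, the samplers of [12, 13] therefore come within a factor $\tilde O(d^{1/4})$ of Theorem 1, apart from initialization. We do not close this gap on the whole class (A1).

Since $1/\varepsilon$ may be any polynomial in $d$ and $\kappa$, no polynomial amount of preprocessing removes the factor $K$.

#### 2.2.1 A Matching Upper Bound

**Theorem 2** (Proved in Appendix B). *Let $f$ satisfy (A2), with $\Lambda=G/\sqrt m\ge2$. In every dimension, Algorithm 1 returns a sample within total variation distance $\varepsilon$ of $p^*$ using $O(\Lambda\log^5(\Lambda/\varepsilon))$ subgradient queries. It needs no warm start.*

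**Corollary 3.** *If $d\ge\Lambda\ge(C_0\log(\Lambda/\varepsilon))^8$, the query complexity of (T1) on the class (A2) is $\tilde\Theta(\Lambda/\varepsilon^2)$. If also $\varepsilon\le10^{-3}$, the complexity of sampling within total variation distance $\varepsilon$ is $\tilde\Theta(\Lambda)$.*

#### 2.2.2 Result for Convex Bodies

**Theorem 4** (Proved in Appendix A). *Let $d\ge\ell^7$. Consider convex bodies lying between the centered balls of radii $1$ and $\sqrt d$.*

1. *Estimating the logarithm of the volume within $\varepsilon$ requires $cd^2/(\varepsilon^2\ell^6)$ separation queries.*
2. *Estimating the centroid within distance $\varepsilon$ requires $cd^3/(\varepsilon^2\ell^7)$ membership queries.*

## 3 Analysis of the Hard Instances

We first check that the potential belongs to the class.

**Lemma 5.** *Outside an event of negligible probability, every point has $|a|\le2\sqrt d$, the function $g$ is $2d$-Lipschitz, and $\nabla f$ is $\kappa$-Lipschitz. On the same event, for all $x\ne0$,*

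$$
\#\{a:h_a(x)>u(x)+w\}\le dw,\qquad \lambda\{a:|h_a(x)-u(x)|\le w\}\le C\ell^2dw. \tag{4}
$$

**Proof.** The number of points lies in $[\rho N/2,2\rho N]$ except with negligible probability. Apply Lemma 13(a) and (b), the latter with $t=2\sqrt{\ell|I|}$ and a union bound over sets $I$ of points. Outside a negligible event, all points have norm at most $2\sqrt d$, and for all halfspaces $H$ and all $I$,

$$
\#H\le4\lambda(H)+Cd\ell,\qquad \lambda(H)\le4\,\#H+Cd\ell,\qquad
\Big\|\sum_{a\in I}aa^\top\Big\|\le C(d+|I|\ell^2). \tag{5}
$$

The bound $|\nabla g|\le2d$ follows at once.

Each point above $u+w$ has $p_a>\beta w=1/w$. This proves the first part of (4), and (5) then gives $\lambda\{h_a>u+w\}\le Cd\ell$.

Under $\mathcal N(\theta,I)$, the height has standard deviation $s=|x|/\sqrt d$ and mean $\mu\le\Theta s$. Let $z=(u-w-\mu)/s$. If $z\ge2\tau$, then $\lambda\{h_a\ge u-w\}\le BNe^{-2\ell}\le1\le dw$.

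Otherwise $\tau/(2s)\le2\tau+\Theta$, so $1/s\le C\tau$. In standard units, the slab in (4) then has width $2w/s\le C\tau w\le1$. The Gaussian hazard rate is at most $3\tau$ below $2\tau+1$. Hence

$$
\lambda\{h_a\ge u-w\}\le e^{C\ell w}\lambda\{h_a>u+w\}.
$$

In both cases the second part of (4) follows. By (5), at most $Cd\ell$ points have $p_a>0$.

Finally, $p$ is the Euclidean projection of $\beta(h-\tau)$ onto a convex set. If $p,p'$ correspond to $x,x'$, then

$$
|p-p'|^2\le\beta\langle p-p',h-h'\rangle=\beta\langle\nabla g(x)-\nabla g(x'),x-x'\rangle.
$$

The last bound in (5) gives $|\nabla g(x)-\nabla g(x')|^2\le C\ell^3|p-p'|^2$. So $\nabla f$ has Lipschitz constant at most $1+C\ell^3\beta\le\kappa$. ∎

Next we average the integrals over the Poisson process. Define

$$
\phi(x)=\mathbb E\,e^{-g(x)},\qquad \bar Z(\rho,\theta)=\int\phi\,d\gamma,\qquad \bar x(\rho,\theta)=\frac1{\bar Z}\int x\phi\,d\gamma.
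$$

We use only three properties of $\gamma$:

- It is rotation invariant.
- The shell $\mathcal S=\{\,||x|^2/d-1|\le1/\ell\,\}$ has complement of measure at most $2e^{-k\ell/8}$.
- A one-dimensional marginal has tail at most $Ce^{-t^2/2}$, and at least $ce^{-t^2}$ for $0\le t\le\sqrt d/10$.

**Lemma 6.** *For a sufficiently large constant $B$:*

1. *$\bar Z(\rho,\theta)\ge e^{-Ck}$ for all admissible $\rho,\theta$.*
2. *$\log\bar Z(1,0)-\log\bar Z(B,0)\ge k$.*
3. *There is $M\ge c\sqrt k$ such that $\bar x(1,\theta)=-M\theta/\Theta$ whenever $|\theta|=\Theta$.*

**Proof.** Suppose $n$ points have height at least $\tau+1/\tau$. Taking $p_a=\tau$ on as many of them as the budget allows gives $g(x)\ge\frac12\min\{n,\lfloor d/\tau\rfloor\}$. Also $g(x)=0$ if no height exceeds $\tau$. Therefore

$$
e^{-\lambda\{h_a>\tau\}}\le\phi(x)\le e^{-\lambda\{h_a\ge\tau+1/\tau\}/3}+e^{-k\ell}. \tag{6}
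$$

For $x\in\mathcal S$, $s=|x|/\sqrt d$ and $|t|\le\tau$, Mills' ratio gives

$$
c_1ke^{-t}\le N\bar\Phi\Big(\frac{\tau+t/\tau}s\Big)\le C_1ke^{-t}, \tag{7}
$$

where $c_1,C_1$ do not depend on $B$.

On the half of $\mathcal S$ where $\langle\theta,x\rangle\le0$, we get $\phi\ge e^{-C_1\rho k}$. This proves part 1. We also get $\bar Z(B,0)\le e^{-c_1Bk/9}+3e^{-k\ell/8}$, which proves part 2 for large $B$.

For part 3, put $y=\langle x,\theta\rangle/\Theta$. The mean height $\mu$ satisfies $\tau\mu=By/\sqrt k$. Integrating over $\mathcal S\cap\{y\le-\sqrt{k/B}\}$ gives, for large $B$,

$$
\bar Z(1,\theta)\ge c\exp\big(-k/B-C_1ke^{-\sqrt B}\big)\ge e^{-c_1k/100}.
$$

On $\mathcal S\cap\{y\ge-\sqrt k/B\}$, (6) and (7) give $\phi\le2e^{-c_1k/23}$. Using Cauchy–Schwarz outside $\mathcal S$, we see that

$$
\frac1{\bar Z}\int_{y\ge-\sqrt k/B}(1+|y|)\phi\,d\gamma
$$

is negligible. So $y$ has mean at most $-\sqrt k/(2B)$ under $\phi\gamma/\bar Z$. Rotation invariance completes the proof. ∎

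A single realization has almost the same integrals as the average.

**Lemma 7.** *For each admissible $\rho,\theta$, except with negligible probability, both*

$$
\Big|\log\int e^{-g}d\gamma-\log\bar Z\Big|\qquad\text{and}\qquad|\mathbb E_{p^*}[x]-\bar x|
$$

*are negligible.*

**Proof.** Call $(x,x')$ typical if both vectors lie in $\mathcal S$, both mean heights are at most $\tau/100$, and $\langle x,x'\rangle\le d/100$. The other pairs have $\gamma\otimes\gamma$-measure at most $Ce^{-k\ell/8}$.

For a typical pair, $h_a(x)+h_a(x')$ has mean at most $\tau/50$ and variance at most $2.04$. So the overlap $O=\{a:h_a(x)>\tau,\ h_a(x')>\tau\}$ has mass

$$
o=\lambda(O)\le BNe^{-0.96\ell}\le e^{-\ell/3}.
$$

Let $g_0$ be computed without the points in $O$, and put $\phi_0=\mathbb Ee^{-g_0}$. The variables $g_0(x)$ and $g_0(x')$ are independent. We have $g_0\le g$, with equality when $O$ is empty, an event of probability $e^{-o}$ that is independent of $g_0$. Thus $\phi/\phi_0$ lies in $[e^{-o},1]$, and so does $\mathbb Ee^{-g(x)-g(x')}/(\phi_0(x)\phi_0(x'))$. It follows that

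$$
|\operatorname{Cov}(e^{-g(x)},e^{-g(x')})|\le3o\,\phi(x)\phi(x').
$$

For atypical pairs the covariance has absolute value at most $1$. For $\psi\in\{1,x_1,\dots,x_d\}$, Lemma 6(1) now gives

$$
\operatorname{Var}\int\psi e^{-g}d\gamma\le6de^{-\ell/3}\bar Z^2+Ce^{-k\ell/16}\le e^{-\ell/4}\bar Z^2.
$$

Apply Chebyshev's inequality to these $d+1$ integrals and take ratios. Here $|\bar x|\le2\sqrt d$, because the contribution from outside $\mathcal S$ is negligible. ∎

## 4 Information Analysis

In this section we show that a query gives little information about the intensity. Let $q=C\ell^2dw$, with a sufficiently large constant $C$. Then $q\le C\ell^4d/K$.

**Lemma 8.** *Let $\lambda,\lambda'$ be admissible intensities such that*

$$
\int_A\Big(\lambda\log\frac\lambda{\lambda'}-\lambda+\lambda'\Big)\le\eta\qquad\text{whenever }\lambda(A)=1. \tag{8}
$$

*For an algorithm making $1\le Q\le d^3/\varepsilon^2$ queries, the total variation distance between its output laws under $\lambda$ and $\lambda'$ is at most $1/10+\sqrt{50Qq\eta}$.*

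**Proof.** We answer queries by revealing the Poisson process piece by piece. A query at $0$ needs no pieces. For a query $x\ne0$, lower a level from $+\infty$. Each time, lower it until the unexplored part of $\{a:h_a(x)\ge\text{level}\}$ has $\lambda$-mass one, and reveal the points in this piece.

Let $\tilde u$ be (3) computed from the points found so far. Stop when the level is at most $\tilde u-w$. Always $\tilde u\le u(x)$, with equality once the level is below $u(x)$. So we stop at the first level that is at most $u(x)-w$, and the revealed points determine the answer. We use this same rule under both intensities.

Each piece is determined by the past and is disjoint from the earlier pieces. Given the past, its contents are therefore Poisson with the true intensity. The left side of (8) is the Kullback–Leibler divergence between the two Poisson laws on $A$. By the chain rule and Pinsker's inequality, the records of the first $n=100Qq$ pieces have total variation distance at most $\sqrt{n\eta/2}$. Since $n<N$, we do not run out of mass.

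It remains to show that $n$ pieces suffice under $\lambda$. On the event of Lemma 5, a query reveals:

- at most $dw$ nonempty pieces entirely above $u+w$;
- at most $C\ell^2dw$ pieces entirely inside the slab in (4);
- at most two pieces that cross a boundary of the slab.

Thus at most $Qq=n/100$ revealed pieces are nonempty. But successive pieces are nonempty independently, with probability $1-1/e$. The probability of needing more than $n$ pieces is therefore below $1/10$. Coupling the two records proves the claim. ∎

**Remark.** If $|x'-x|\le w/4$, every height changes by at most $w/2$, and hence so does $u$. The revealed points therefore determine $f$ on this whole ball. Theorem 1 consequently remains true if $g$ is mollified at a negligible scale and queries return derivatives of every order.

## 5 Proof of Theorem 1

We may assume $Q\le d^3/\varepsilon^2$. By Lemmas 5 and 7, under any admissible intensity, a correct algorithm is within $1.1\varepsilon$ of the corresponding averaged quantity with probability at least $0.65$. For (T3), we subtract the known constant $\frac d2\log2\pi$ from its output.

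For each task we find two intensities whose output laws differ by at least $1/4$ in total variation. Lemma 8 then gives

$$
Q\ge\frac c{q\eta}\ge\frac{cK}{d\ell^4\eta}. \tag{9}
$$

**Step 1: the normalizing constant.** Divide $[1,B]$ geometrically into $\lfloor k/(4\varepsilon)\rfloor$ intervals. By Lemma 6(2), $\log\bar Z(\cdot,0)$ changes by at least $4\varepsilon$ across one of them, so the algorithm distinguishes its endpoints. Their ratio is $1+O(\varepsilon/k)$. Hence (8) holds with $\eta=C\varepsilon^2/k^2=C\varepsilon^2\ell^6/d^2$, and (9) gives the claim.

**Step 2: changing one sign.** Suppose $\rho=1$, and $\theta,\theta'$ differ only in that $\theta_j=r=-\theta_j'$, where $0<r\le1/\tau$. Then $\log(\lambda/\lambda')=2ra_j$, so the integrand in (8) is at most $4r^2a_j^2e^{2r|a_j|}\lambda$.

The part of $A$ with $|a_j|\le3\tau$ contributes at most $Cr^2\ell$. The whole region $|a_j|>3\tau$ contributes at most $r^2$, since $N\le e^{0.6\ell}$. Thus we may take $\eta=Cr^2\ell$.

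**Step 3: one coordinate.** Take

$$
\theta^\pm=(\pm r,\sqrt{\Theta^2-r^2},0,\dots,0),\qquad r=2\varepsilon\Theta/M.
$$

By Lemma 6(3), $\bar x_1=\mp2\varepsilon$, so the algorithm distinguishes these parameters. Since $r^2\le C\varepsilon^2\ell^5/d$, Step 2 gives $\eta=C\varepsilon^2\ell^6/d$. Now apply (9).

**Step 4: the mean vector.** For $\sigma\in\{\pm1\}^{d-1}$, take

$$
\theta^\sigma=\big(r\sigma,\sqrt{\Theta^2-(d-1)r^2}\big),\qquad r=\frac{10\varepsilon\Theta}{M\sqrt{d-1}}.
$$

Then $\bar x_j=-10\varepsilon\sigma_j/\sqrt{d-1}$ for $j<d$. An estimate within $1.1\varepsilon$ of $\bar x$ recovers at least $98\%$ of the signs. Averaged over $\sigma$ and $j$, the algorithm therefore recovers $\sigma_j$ with probability at least $0.63$.

It follows that two sign vectors differing in one coordinate have output laws at distance at least $0.26$. Step 2 gives $\eta=C\varepsilon^2\ell^6/d^2$, and (9) finishes the proof. ∎

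**Proof of Corollary 3.** Use the construction in $\lfloor\Lambda/2\rfloor$ coordinates with $\kappa=\infty$, and leave the other coordinates Gaussian. By Lemma 5 the potential satisfies (A2), and Step 3 gives $\tilde\Omega(\Lambda/\varepsilon^2)$.

Conversely, $\operatorname{Var}_{p^*}(x_1)\le1$. Averaging $\lceil4/\varepsilon^2\rceil$ independent outputs of Theorem 2, each with accuracy $\varepsilon^2/100$, solves (T1). Likewise, sixteen samples of accuracy $10^{-3}$ solve (T1) with $\varepsilon=1/2$, which gives the sampling lower bound. ∎

## 6 Conclusion

In the worst case, no integration method can pay for conditioning only once: each effective sample costs $\tilde\Omega(\min\{\sqrt\kappa,d\})$ queries. For Lipschitz perturbations of a Gaussian, averaging the outputs of an underdamped chain is optimal up to logarithms.

Two questions are not settled here. One is the factor $d^{1/4}$ between Theorem 1 and the upper bounds cited above. The other is whether volume, like the centroid, requires a cubic number of membership queries.

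## A Convex Bodies

**Proof of Theorem 4.** Take the body

$$
\{x:\ |x|\le\sqrt d,\ h_a(x)\le\tau\text{ for all }a\}.
$$

It contains the unit ball when all $|a|\le2\sqrt d$. Replace $\gamma$ by the uniform law on the ball of radius $\sqrt d$, which has the three properties listed before Lemma 6. Replace $g$ by the function equal to $0$ where all constraints hold and $+\infty$ elsewhere. Inequality (6) and the proofs of Lemmas 6 and 7 apply unchanged.

**Volume.** Inside the ball, let the oracle return the most violated constraint, if there is one. The exploration in Lemma 8 can stop as soon as the level passes a point or passes $\tau$. It reveals at most one nonempty piece per query, so the lemma holds with $q=1$. Step 1 of Section 5 gives $Q\ge ck^2/\varepsilon^2$.

**Centroid.** We bound the Fisher information per answer, as in [23]. Take $\rho=1$. Condition on the algorithm's randomness and on the number $n$ of points, whose laws do not depend on $\theta$. Label the points $a_1,\dots,a_n$, and strengthen the oracle to return the smallest violated index, if any.

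Each transcript $\mathsf T$ then corresponds to a product set $A_1\times\dots\times A_n$, so the points are independent given $\mathsf T$. The score for $\theta$ is $\sum_ib_i$, where $b_i=\mathbb E[a_i-\theta\mid\mathsf T]$. For $i\ne j$, conditional independence gives

$$
\mathbb E\langle b_i,b_j\rangle=\mathbb E\langle a_i-\theta,a_j-\theta\rangle=0.
$$

Talagrand's inequality gives $|b_i|^2\le-2\log\mathbb P(a_i\in A_i)$. Hence, with $Q'$ queries, the Fisher information matrix has trace at most

$$
2\,\mathbb E\log\frac1{\mathbb P(\mathsf T)}\le2Q'\,\mathbb E\log(n+1)\le2Q'\ell.
$$

Repeat the centroid algorithm $C\ell$ times, and select an output within $2\varepsilon$ of a majority of the outputs. With $Q'=C\ell Q$ queries, this has error at most $3\varepsilon$ except with negligible probability.

Write $\theta=(\theta',\sqrt{\Theta^2-|\theta'|^2})$, where $\theta'\in[-r,r]^{d-1}$ and $r=\Theta/(2\sqrt d)$. This parametrization at most doubles the Fisher trace. Multiply the centroid estimate by $-\Theta/M$, and project its first $d-1$ coordinates onto the cube. By Lemmas 6 and 7, the result estimates $\theta'$ with mean squared error at most $C\varepsilon^2\ell^5/d$. Lemma 13(c) yields

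$$
\frac{C\varepsilon^2\ell^5}d\ge\frac{(d-1)^2}{4Q'\ell+d^2}.
$$

Therefore $Q\ge cd^3/(\varepsilon^2\ell^7)$. ∎

## B An Optimal Underdamped Sampler

Notation in this appendix is independent of Sections 2–5. Take $m=1$, and normalize $g$ so that $p^*=e^{-g}\gamma$. Set

$$
\ell=\lceil C_0\log(G/\varepsilon)\rceil,\quad\delta=\ell^{-3},\quad\vartheta=\arcsin(\delta/G),\quad n=\lceil2/\sin\vartheta\rceil,\quad b=1/200.
$$

Negligibility now refers to this $\ell$, and no bound depends on $d$. Write $[t]_r$ for $t$ clipped to $[-r,r]$.

### B.1 Description of the Algorithm

For $y\in\mathbb R^d$, define

$$
U_y(X)=g(y\cos\vartheta+X\sin\vartheta),\qquad e^{-V(y)}=\int e^{-U_y}d\gamma,\qquad\nu^y=e^{V(y)-U_y}\gamma.
$$

The function $U_y$ is convex and $\delta$-Lipschitz. The function $V$ is $G$-Lipschitz, and is convex by Prékopa's theorem. Put $q^*=e^{-V}\gamma$, $\mu=p^*\otimes\gamma$, and

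$$
\mathsf R(x,v)=(x\cos\vartheta+v\sin\vartheta,\ -x\sin\vartheta+v\cos\vartheta).
$$

If $(x,v)\sim\mu$ and $(y,P)=\mathsf R(x,v)$, then $y\sim q^*$ and $-P\mid y\sim\nu^y$. If $y\sim q^*$ and $P'\mid y\sim\nu^y$, then $\mathsf R(y,P')\sim\mu$. We need a procedure $\mathrm{Turn}_y$ that takes $P$ to $P'$ without destroying momentum.

Fix $y$ and write $U=U_y$. For $s\in[-1,1]$, put $\sigma=\sqrt{1-s^2}$. Let $\nu_s$ be the law of $P=sX+\sigma Y$, where $X\sim\nu^y$ and $Y\sim\gamma$ are independent. The conditional law of $X$ is

$$
R_s(P,\cdot)\propto e^{-U}\mathcal N(sP,\sigma^2I).
$$

The procedure $\mathrm{Turn}_y$ runs from $s=-1$ to $s=1$. It first draws $\alpha$ uniformly from $[-\frac12,\frac12]$ and an *anchor* $Z\sim\mathcal N(\alpha P,(1-\alpha^2)I)$. Between events, $dP/ds=-\nabla U(Z)$. At each event it draws $X\sim R_s(P,\cdot)$ and computes

$$
D=\nabla U(X)-\nabla U(Z),\qquad\mathcal E(P)=\frac{|P-sX|^2}{2\sigma^2}+\frac{|Z-\alpha P|^2}{2(1-\alpha^2)},
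$$

$$
u=\sigma\langle D,\nabla\mathcal E(P)\rangle,\qquad\zeta=\sigma^2D^\top\nabla^2\mathcal E\,D\le6\delta^2,\qquad\chi=\frac{\alpha\langle\nabla U(X),Z-\alpha P\rangle}{1-\alpha^2}.
$$

Events come from three independent Poisson clocks.

- **Kick**, at rate $1/\sigma$. Draw $t\ge0$ with hazard rate $1-[u-\zeta t]_b$, and set $P\leftarrow P-t\sigma D$.
- **Brake**, at rate $b^3/(\ell\sigma)$. If $|u|>b/2$, set $P\leftarrow P-t\sigma D$ with $t=4\ell\operatorname{sign}(u)/b^2$.
- **New anchor**, at rate $2$. With probability $(1+[\chi]_{1/2})/2$, redraw $Z\sim\mathcal N(\alpha P,(1-\alpha^2)I)$.

The kicks correct the anchor's force, and the brakes pay for the clipping in the kicks. The anchor keeps the total weight of the gradients fixed.

> **Algorithm 1.** Draw $x\sim\gamma$. Repeat the following round $\ell^2$ times, then return $x$.
>
> 1. Draw $v\sim\gamma$, and draw $j\in\{0,\dots,n-1\}$ with probability proportional to $n-j$.
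> 2. Repeat $j$ times: set $(y,P)=\mathsf R(x,v)$, then $(x,v)\leftarrow\mathsf R(y,\mathrm{Turn}_y(P))$.
> 3. Set $y=x\cos\vartheta+v\sin\vartheta$, draw $X\sim\nu^y$, and set $x\leftarrow y\cos\vartheta+X\sin\vartheta$.

We first analyze exact draws from $R_s$ and from $\nu^y=R_0(P,\cdot)$.

### B.2 Analysis of One Turn

**Lemma 9.** *Let $H=\mathrm{KL}(\mathrm{law}(P_{-1})\|\nu_{-1})<\infty$. Then $\mathrm{KL}(\mathrm{law}(P_s)\|\nu_s)\le H+Ce^{-\ell}$ for every $s$.*

**Proof.** Condition on $\alpha$, and put $m_s(P,Z)=\nu_s(P)\,\mathcal N(Z;\alpha P,(1-\alpha^2)I)$. The curve $\nu_s$ has velocity field

$$
\mathbb E[(X-sP)/\sigma^2\mid P]=-\mathbb E[\nabla U(X)\mid P],
$$

by integration by parts. Its continuity equation gives $\partial_s\log\nu_s=-\mathbb E[\langle\nabla U(X),P-sX\rangle/\sigma^2\mid P]$. Also $\nabla_P\log m_s=-\int\nabla\mathcal E\,dR_s$. Between events, therefore,

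$$
-\frac d{ds}\log m_s(P_s,Z_s)=\int(u/\sigma+\chi)\,dR_s. \tag{10}
$$

**Step 1: a backward process.** Start from $m_s$ at the desired terminal time and run the drift backward. Use marks $X$ drawn from $R_s$ at the current point, and the following events.

- Reverse kicks have rate $(1-[u]_b)/\sigma$ and move $P$ to $P+t\sigma D$, with $t\sim\mathrm{Exp}(1)$.
- Reverse brakes have rate $e^{-\ell}b^3/(\ell\sigma)$ for each sign of $t$.
- Reverse anchor changes jump to $Z$ with intensity $A'(Z)\,\mathcal N(dZ;\alpha P,(1-\alpha^2)I)$. Here $A=1+[\chi]_{1/2}$ and $A'=A\exp((\chi-[\chi]_{1/2})/A)$.

The translations of $P$ preserve volume, and $\int_{-1}^1ds/\sigma=\pi$. We compare the laws of the two marked paths by the usual likelihood formula for jump processes. By data processing, the increase in relative entropy is at most the expected time integral of

$$
(10)+\text{backward rate}-\text{forward rate}+\text{forward rate}\times\mathbb E\log\Gamma,
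$$

where the last three terms are summed over event types and averaged over $X$. Here $\Gamma$ is the ratio of the forward to the backward probability flux of the jump under $m_s$. To compute it, note that $m_s(P,Z)R_s(P,dX)$ is a constant multiple of $e^{-\mathcal E(P)}\nu^y(dX)$. We bound the contributions for each fixed $X$.

**Step 2: anchors.** Here $\Gamma=A/A'$. Including the term $\chi$ in (10), the contribution is

$$
\chi+\mathbb EA'-A+A\log(A/A')=\mathbb EA'-1.
$$

The expectation is over a fresh anchor, for which $\chi$ is centered Gaussian with variance at most $\delta^2$. So $\mathbb EA=1$, and the contribution is at most $e^{-\ell}$.

**Step 3: kicks.** Write $e(u)=u-[u]_b$. Since $\mathcal E(P-t\sigma D)-\mathcal E(P)=-tu+\zeta t^2/2$, we have $\log\Gamma=-\int_0^te(u-\zeta r)\,dr$. Including the term $u/\sigma$ in (10), the contribution is $1/\sigma$ times

$$
e(u)-\mathbb E\int_0^te(u-\zeta r)\,dr. \tag{11}
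$$

The hazard rate lies in $[1-b,1+b]$, so $|\mathbb Et-1|\le2b$ and $\mathbb Et^2\le4$. If $|u|>b/2$, then (11) is at most $2b|u|+2\zeta\le3b|u|$. If $|u|\le b/2$, then $e(u-\zeta r)=0$ for $r\le b/(2\zeta)$, and the exponential tail of $t$ bounds (11) by $e^{-\ell}$.

**Step 4: brakes.** Here $\log\Gamma=\ell-tu+\zeta t^2/2$, and $\zeta t^2/2\le1$. The contribution is at most $1/\sigma$ times

$$
2e^{-\ell}+\mathbf 1_{|u|>b/2}(b^3-4b|u|)\le2e^{-\ell}-3b|u|\mathbf 1_{|u|>b/2}.
$$

The three contributions sum to at most $Ce^{-\ell}/\sigma$. Integrate over $s$ and average over $\alpha$. ∎

**Lemma 10.** *In the setting of Lemma 9, there is a probability measure $\Pi$ with $\mathrm{KL}(\Pi\|\nu^y)\le C(1+H)$ such that $\mathbb E[P_1-P_{-1}]+2\int\nabla U\,d\Pi$ has negligible norm.*

**Proof.** First condition on $P_{-1}=p$. Given $X$, kicks and brakes have combined mean drift $-\omega D$, where $|\omega-1|\le6b$. Write $\bar\omega=\int\omega\,dR_s$. Then $\mathbb E[P_1-p]=-2\int\nabla U\,d\Pi_1$, where

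$$
\Pi_1=\frac12\mathbb E\int_{-1}^1\big[\omega R_s(P_s,\cdot)+(1-\bar\omega)\delta_{Z_s}\big]ds
$$

is a signed measure of total mass one. Define

$$
\Pi_R=\frac12\mathbb E\int_{-1}^1R_s(P_s,\cdot)ds,\qquad\Pi_Z=\frac12\mathbb E\int_{-1}^1\delta_{Z_s}ds.
$$

We have $|\Pi_1-\Pi_R|\le6b(\Pi_R+\Pi_Z)$.

Except with negligible probability, there are at most $\ell$ kicks and brakes, each with $|t|\le C\ell$. In that case $\sup_s|P_s-p|\le C/\ell$.

Suppose $|s|\le1/2$ and $|P-p|\le C/\ell$. The log-densities of $R_s(P,\cdot)$ and $\mathcal N(sP,\sigma^2I)$ relative to $\mathcal N(sp,\sigma^2I)$ are then $C/\ell$-Lipschitz. By Gaussian concentration, each density lies in $[1/2,2]$ outside a set that is negligible for these measures.

Let $\Pi_0=\int_{-1/2}^{1/2}\mathcal N(sp,\sigma^2I)ds$. Write $\lesssim$ for inequality up to adding a measure of negligible mass. The preceding paragraph gives $\Pi_0\lesssim4\Pi_R$.

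The measure $\Pi_Z$ is bounded by the expected sum of the point masses at all anchors. There is one initial anchor, and later ones arrive at rate at most $3/2$ for time $2$. Hence $\Pi_Z\lesssim7\Pi_0$, and

$$
|\Pi_1-\Pi_R|\lesssim174b\,\Pi_R\le\Pi_R.
$$

Now average over $p$. Truncating and renormalizing shows that $\Pi_1$ is within negligible total variation of a probability measure $\Pi\le3\Pi_R$. Since $\nu_sR_s=\nu^y$, Lemma 9 and data processing give $\mathrm{KL}(\Pi_R\|\nu^y)\le H+1$. Lemma 13(e) finishes the proof. ∎

### B.3 Convergence of One Round

For a random vector $y$, write $J(y)=\mathrm{KL}(\mathrm{law}(y)\|q^*)$ and $W(y)=\frac12W_2^2(\mathrm{law}(y),q^*)$. Let $\bar y$ be the image of $y$ under optimal transport to $q^*$. Put $T=\tan2\vartheta$.

**Lemma 11.** *Suppose $(x,v)=\mathsf R(y,P)$ has relative entropy $H<\infty$ with respect to $\mu$. Let $y'=y\cos2\vartheta+P\sin2\vartheta$. Then*

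$$
\frac{W(y')-W(y)}{T^2}\le\frac{\mathbb E\langle P,y-\bar y\rangle}T+\frac{\mathbb E[V(y)-V(\bar y)]}2+H-J(y)-\frac{J(y')}2+C\delta(1+H).
$$

**Proof.** Apply Lemma 14 to $(y',\bar y)$ with correlation $\cos2\vartheta$, so that $t=\log(1+T^2)\le T^2$. Use the chain rule. Conditioning on $y$ instead of $\bar y$ can only increase the conditional relative entropy, so the joint relative entropy is at most

$$
\mathrm{KL}(q^*\|\gamma)+\mathbb E\,\mathrm{KL}(\mathrm{law}(P\mid y)\|\gamma)+\frac{\mathbb E\langle P,y-\bar y\rangle}T+\frac{W(y)}{T^2}.
$$

Now substitute

$$
\mathrm{KL}(q^*\|\gamma)=-\mathbb EV(\bar y),\qquad\mathrm{KL}(\mathrm{law}(y')\|\gamma)=J(y')-\mathbb EV(y'),
$$

$$
\mathbb E\,\mathrm{KL}(\mathrm{law}(P\mid y)\|\gamma)=H-J(y)+\mathbb E[V(y)-g(x)].
$$

This gives the claim with remainder $\frac12\mathbb E[V(y)-g(x)]+\frac12\mathbb E[V(y')-g(x)]$.

The function $V(y)-g(x)=\log(d\nu^y/d\gamma)(P)$ is $\delta$-Lipschitz in $P$. Its $\nu^y$-mean is at most $\delta^2/2$, by the Gaussian log-Sobolev inequality. Talagrand's inequality therefore bounds its expectation by $\delta^2/2+\delta\sqrt{2H}$. Replacing $v$ by $-v$ exchanges $y$ and $y'$, and bounds the other term. ∎

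**Lemma 12.** *Suppose a round starts with relative entropy $H<\infty$ with respect to $p^*$. Its output has relative entropy at most $\frac34H+C\delta$, and also at most $H+Cne^{-\ell}$.*

**Proof.** Continue the round for $n$ steps, with states $(x_i,v_i)$. Put $(y_i,P^i)=\mathsf R(x_i,v_i)$ and $y_{-1}=x_0\cos\vartheta-v_0\sin\vartheta$. Write $J_i=J(y_i)$ and $W_i=W(y_i)$.

By Lemma 9 and the chain rule, every state has relative entropy at most $H+Cne^{-\ell}$. By data processing, the output has relative entropy at most $\mathbb EJ_j$. This proves the second bound.

Let $\tilde P^i=\mathrm{Turn}_{y_i}(P^i)$. Apply Lemma 10 conditionally on $y=y_i$. Convexity of $g$ gives

$$
\langle\nabla U_y(X),y-\bar y\rangle\ge\tan\vartheta\,\big(U_y(X)-U_{\bar y}(X)\big).
$$

The difference on the right is $2\delta$-Lipschitz. By Jensen's inequality and Gaussian concentration, its $\gamma$-mean is at least $V(y)-V(\bar y)-\delta^2/2$. Also $W_2(\Pi,\gamma)\le\sqrt{2\mathrm{KL}(\Pi\|\nu^y)}+\delta$. Since $2\tan\vartheta/T=1-\tan^2\vartheta$, we obtain

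$$
\frac{\mathbb E\langle\tilde P^i-P^i,y_i-\bar y_i\rangle}T\le-\mathbb E[V(y_i)-V(\bar y_i)]+C\delta(1+H). \tag{12}
$$

Here we used $\mathbb E|y_i-\bar y_i|\le\sqrt{2J_i}$ to absorb both the negligible error of Lemma 10 and the term $G\tan^2\vartheta\,\mathbb E|y_i-\bar y_i|$.

Apply Lemma 11 to $(y_i,\tilde P^i)$ and to $(y_i,-P^i)$. Their images under $\mathsf R$ are $(x_{i+1},v_{i+1})$ and $(x_i,-v_i)$, and the corresponding vectors $y'$ are $y_{i+1}$ and $y_{i-1}$. Adding the two bounds and using (12) gives

$$
\frac{W_{i+1}-2W_i+W_{i-1}}{T^2}\le2H-2J_i-\frac{J_{i+1}+J_{i-1}}2+C\delta(1+H).
$$

Symmetry of $v_0$ gives $W_{-1}=W_0$ and $J_{-1}=J_0$. Multiply by $n-i$ and sum over $0\le i<n$:

$$
3\sum_{i<n}(n-i)J_i\le\frac{W_0}{T^2}+\frac{J_0}2+\frac{n(n+1)}2\big(2H+C\delta(1+H)\big).
$$

Since $W_0\le J_0\le H$ and $nT\ge4$, we conclude that $\mathbb EJ_j\le(\frac23+\frac1{20})H+C\delta(1+H)$. ∎

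### B.4 Proof of Theorem 2

**Accuracy.** Let $\mathsf M$ be the kernel of $\ell$ rounds, and put $\pi_i=\gamma\mathsf M^i$. Gaussian concentration gives $\mathrm{KL}(\gamma\|p^*)\le G^2/2$. By Lemma 12, every $\pi_i$ has relative entropy at most $G^2$, and $\mathrm{TV}(p^*\mathsf M,p^*)$ is negligible.

Let $t_i=\mathrm{TV}(\pi_i,p^*)$. If $t_i\ge\varepsilon/4$, write $\pi_i-p^*=t_i(\pi^+-\pi^-)$, with probability measures $\pi^+\le\pi_i/t_i$ and $\pi^-\le p^*/t_i$. By Lemma 13(e), both have relative entropy polynomial in $G/\varepsilon$. Lemma 12 and Pinsker's inequality give $\mathrm{TV}(\pi^\pm\mathsf M,p^*)\le1/8$.

Thus, in all cases, $t_{i+1}\le\max\{t_i/4,\varepsilon/4\}$ up to a negligible term. It follows that $t_\ell\le\varepsilon/2$.

**Implementation.** A draw from $R_s$ reduces to sampling the law proportional to $e^{-F}\gamma$, where $F(Y)=U(sP+\sigma Y)$ is $\delta$-Lipschitz. We use the method of [16]. Propose $Y\sim\gamma$, and generate a $\mathrm{Poisson}(2)$ number of conditionally independent copies of

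$$
\Xi=-\frac\pi2\big\langle\nabla F(Y\sin r+Y'\cos r),\,Y\cos r-Y'\sin r\big\rangle,
$$

where $Y'\sim\gamma$ and $r$ is uniform on $[0,\pi/2]$. Accept with probability $\prod_i(1+[\Xi_i]_1)/2$, and otherwise repeat.

Given $Y$, the acceptance probability is $\exp(\mathbb E[[\Xi]_1\mid Y]-1)$, while $\mathbb E[\Xi\mid Y]=\int F\,d\gamma-F(Y)$. The two rotated Gaussian vectors are independent, so $\mathbb E(\Xi-[\Xi]_1)^2\le e^{-c/\delta^2}$ and $\mathbb Ee^{2\Xi}\le2$. By Cauchy–Schwarz, the sampling error is negligible.

A proposal with Poisson count zero is always accepted. The number of events in a turn is Poisson with bounded mean. Given the past, the query count of a turn is therefore dominated by a fixed variable with an exponential moment.

The total count exceeds $Cn\ell^2=O(G\ell^5)$ with negligible probability, and we halt if it does. Coupling the implemented draws with the exact ones completes the proof. ∎

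## C Technical Results

**Lemma 13** (Standard facts).

(a) *[21, Theorem 5.1]. For $n\ge2$ independent points with law $\mathsf P$ on $\mathbb R^d$, the following holds with probability at least $1-e^{-t}$. For every halfspace $H$, each of $\#H$ and $n\mathsf P(H)$ is at most twice the other plus $C(d\log n+t)$.*

(b) *A standard Gaussian $d\times n$ matrix has norm at most $\sqrt d+\sqrt n+t$ with probability at least $1-e^{-t^2/2}$.*

(c) *Van Trees [22]. Suppose a smooth statistical model on $[-r,r]^n$ has Fisher information of trace at most $F$. Then every estimator has worst-case mean squared error at least $n^2/(F+\pi^2n/r^2)$.*

(d) *Talagrand. If $\nu$ is $1$-strongly log-concave, then $W_2^2(\rho,\nu)\le2\mathrm{KL}(\rho\|\nu)$.*

(e) *If probability measures satisfy $\rho'\le a\rho$, then $\mathrm{KL}(\rho'\|\nu)\le a(\mathrm{KL}(\rho\|\nu)+1+\log a)$. This follows from $\int\log_+(d\rho/d\nu)\,d\rho\le\mathrm{KL}(\rho\|\nu)+1$.*

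The last lemma is a known consequence of the dynamic formulation of entropic transport [24].

**Lemma 14.** *Let $\gamma_t$ be the law of two jointly Gaussian standard vectors with cross-covariance $e^{-t/2}I$. For any law $\pi$ with marginals $\pi_0,\pi_1$,*

$$
\mathrm{KL}(\pi\|\gamma_t)\ge\frac{\mathrm{KL}(\pi_0\|\gamma)+\mathrm{KL}(\pi_1\|\gamma)}2+\frac{W_2^2(\pi_0,\pi_1)}{2t}.
$$

**Proof.** Assume the left side is finite. Mix the bridges of $dX=-\frac12X\,ds+dB$ on $[0,t]$ according to $\pi$. Let $b^+$ and $b^-$ be the additional forward and backward drifts, averaged conditionally on the current position. Girsanov's formula and Jensen's inequality give

$$
\mathrm{KL}(\pi\|\gamma_t)-\mathrm{KL}(\pi_0\|\gamma)\ge\frac12\int_0^t\mathbb E|b^+|^2ds.
$$

By reversibility, the same bound holds with $\pi_1$ and $b^-$.

Subtracting the two Fokker–Planck equations shows that $(b^+-b^-)/2$ is a velocity field for the marginal laws. Its kinetic action $\int_0^t\mathbb E|(b^+-b^-)/2|^2ds$ is at least $W_2^2(\pi_0,\pi_1)/t$, by the Benamou–Brenier formula. Averaging the two entropy bounds proves the claim. ∎
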